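# The Limits of Monotonization in Distribution Regression with Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the three-step IV distribution regression estimator of Wied (2022) can be improved, and at what price. We consider the just identified probit model, a smooth and strictly increasing target, and squared error over the observed outcomes in a compact interval. If any estimator lowers this error by $\tau$ units, its worst-case loss over all distribution functions is asymptotically at least $\frac43\tau^{3/2}-\tau$ units. The unit is explicit and the bound is sharp. It holds for $\tau\ge 1/4$ of smaller order than the concentration parameter, provided that $\tau\to\infty$ or that the instrument is moderately weak. In the latter case, the best correction that can never increase the error gains $9/16$ units, and neither isotonic regression nor rearrangement reaches this value. A slope-constrained isotonic regression is asymptotically best among such corrections, for both strong and moderately weak instruments.

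**JEL Classification:** C14, C26

**Keywords:** Control function, isotonic regression, lower bound, rearrangement

## 1. Introduction

Distribution regression (DR) estimates a conditional distribution function by fitting one binary response model per threshold (Foresi and Peracchi, 1995; Chernozhukov, Fernández-Val and Melly, 2013). Wied (2022) allows for an endogenous regressor by means of the control function of Rivers and Vuong (1988). The fitted curve need not be monotone, so he adds a rearrangement or an isotonic regression. He compares the two by simulation and leaves the analysis of the isotonic step open.

The main argument for such a step is a guarantee. In every sample, sorting and isotonic regression bring the estimate weakly closer to every monotone target. Chernozhukov, Fernández-Val and Galichon (2009) note that many procedures share this property and that no single one is best for all targets. For strictly increasing targets, Chernozhukov, Fernández-Val and Galichon (2010) and Westling, van der Laan and Carone (2020) show that the two corrections are negligible to first order. More recently, Dette, Kroll and Volgushev (2026) study rearrangement for flat targets. Van Dijcke and Wüthrich (2026) find in simulations of another IV model that the benefit of isotonic regression depends strongly on instrument strength. To our knowledge, it is not known how much the best procedure with the guarantee achieves, or how much of the guarantee must be given up to achieve more.

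We answer both questions for IV distribution regression under the smoothness conditions of Section 2. The main result is a sharp trade-off between the gain at the true function and the worst-case loss. The lower bound covers all estimators, including those that smooth, pool thresholds or know the truth. The trade-off is attained by isotonic regressions whose slope must exceed a fraction of the true density. With a moderately weak instrument, the largest fraction that keeps the guarantee tends to one third. Ordinary isotonic regression then realizes only $4/9$ of the possible gain.

Two ideas are borrowed. Balancing a preferred target against the worst case by mixing the two is the restricted Bayes device of Hodges and Lehmann (1952), which we apply to realized errors instead of risks. The constants rest on the solution of the Burgers equation with Brownian initial data by Carraro and Duchon (1998) and Bertoin (1998).

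Section 2 sets up the model, Section 3 solves the finite-sample problem and Section 4 gives the asymptotic bounds. Section 5 contains an example and Section 6 concludes. The formal assumption and the proofs are in the Appendix.

## 2. Model

We observe $n$ i.i.d. copies of an outcome $Y$, exogenous regressors $X$, a scalar endogenous regressor $Y_2$ and a scalar instrument $Z$, where
$$
Y_2=X'\pi+\gamma_nZ+V,\qquad P(Y\le y\mid X,Z,V)=\Phi\big(X'b_1(y)+Y_2b_2(y)+Vb_3(y)\big). \tag{2.1}
$$
The error $V$ is normal and independent of $(X,Z)$. With constant $b_3$ and $\gamma_n$, this is the control function form of the just identified model in Wied (2022). For fixed $(x,y_2)$, the target and its three-step estimator are
$$
F(y)=E\,\Phi\big(x'b_1(y)+y_2b_2(y)+Vb_3(y)\big),\qquad 
\hat F(y)=\frac1n\sum_{i=1}^n\Phi\big(x'\hat b_1(y)+y_2\hat b_2(y)+\hat V_i\hat b_3(y)\big).
$$
Here the $\hat V_i$ are the first-stage OLS residuals, and $\hat b(y)$ is the probit estimator for $1\{Y\le y\}$ with regressors $(X,Y_2,\hat V)$.

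We work on a compact interval $\mathcal U$ on which $b$ is twice continuously differentiable and on which $f=F'$ and the density of $Y$ are positive. We let
$$
\gamma_n\to\gamma,\qquad \varepsilon_n:=(n\gamma_n^2)^{-1/2}\to0 .
$$
Thus $\varepsilon_n^{-2}$ has the order of the concentration parameter, and we show below that $\hat F-F=O_P(\varepsilon_n)$ uniformly on $\mathcal U$. The instrument is *strong* if $\gamma\ne0$ and *moderately weak* if $\gamma=0$.

As in Wied's isotonic step, functions are evaluated at the observed outcomes. Let $Y_{(1)}<\dots<Y_{(N)}$ be those in $\mathcal U$. We identify a function $g$ with the vector of values $g_j=g(Y_{(j)})$ and put $\|g\|^2=n^{-1}\sum_jg_j^2$. The distribution functions form the set $\mathcal S=\{G:0\le G_1\le\dots\le G_N\le1\}$. We write $\Delta_jG=G_j-G_{j-1}$ for $j=1,\dots,N+1$, with $G_0=0$ and $G_{N+1}=1$.

If $\hat F$ is replaced by $g\in\mathbb R^N$, the *gain* at a target $G$ and the *worst-case loss* are
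$$
\Gamma(g;G)=\|\hat F-G\|^2-\|g-G\|^2,\qquad L(g)=\max_{G\in\mathcal S}\{-\Gamma(g;G)\}.
$$
We call $g$ *safe* if $L(g)\le0$. Isotonic regression, sorting, and their compositions and convex combinations are safe.

The gain is affine in $G$. With the step vectors $\mathbf 1_j=(1\{i\ge j\})_{i\le N}$, this gives
$$
\Gamma(g;G)=\sum_{j=1}^{N+1}\Delta_jG\;\Gamma(g;\mathbf 1_j). \tag{2.2}
$$
So $L(g)$ can be computed from the data. It is the largest deterioration of the threshold-summed Brier score over all possible outcomes, and safety is weak dominance in the sense of de Finetti (see Predd et al., 2009).

**Remark 1.** By rearrangement we mean sorting. The formula in Section 4.1 of Wied (2022) yields the running maximum of $\hat F$ instead. The running maximum is not safe, as $\hat F=(0.6,0.4)$ and $G=(0.4,0.4)$ show.

## 3. Estimation Procedure

### 3.1. Isotonic Regression with a Minimum Slope

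For $H\in\mathcal S$ and $\delta\ge0$, let
$$
\mathcal S_\delta(H)=(1-\delta)H+\delta\mathcal S=\{G:\Delta_jG\ge(1-\delta)\Delta_jH\text{ for all }j\}.
$$
Let $g^H_\delta$ be the projection of $\hat F$ on this set and $d_H(\delta)=\|\hat F-g_\delta^H\|^2$. To compute the projection, one isotonizes $\hat F-(1-\delta)H$, truncates the result to $[0,\delta]$ and adds $(1-\delta)H$ back. For $\delta\le1$ the result is a distribution function, and $\delta=1$ gives ordinary isotonic regression.

**Theorem 1.** *Let $\hat F\in[0,1]^N$ and $H,F\in\mathcal S$.*

*(a) For all $g\in\mathbb R^N$ and $\delta\ge0$,*
$$
(1-\delta)\Gamma(g;H)-\delta L(g)=\min_{G\in\mathcal S_\delta(H)}\Gamma(g;G)\le d_H(\delta), \tag{3.1}
$$
*with equality if and only if $g=g_\delta^H$.*

*(b) If $\hat F\notin\mathcal S$, then $d_H(\delta)/(1-\delta)$ has a minimizer $\delta_*\in[0,1)$. The vector $g^H_*=g^H_{\delta_*}$ is safe, and*
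$$
\Gamma(g_*^H;H)=\max_{g\text{ safe}}\Gamma(g;H)=\frac{d_H(\delta_*)}{1-\delta_*}.
$$
*If $\hat F\in\mathcal S$, then $g_*^H:=\hat F$ is the only safe vector.*

*(c) If $|\Delta_jH-\Delta_jF|\le\omega\Delta_jF$ for all $j$ and some $\omega<1$, then*
$$
\Gamma(g_*^H;F)\ge\frac{1-\omega}{1+\omega}\,\Gamma^*,\qquad\text{where }\Gamma^*:=\max_{g\text{ safe}}\Gamma(g;F).
$$

### 3.2. A Feasible Version

By part (c), a rough pilot estimator suffices. Let $\mathsf F$ be the first-stage $F$-statistic. Divide $\mathcal U$ into $\lceil\mathsf F^{1/4}\rceil$ intervals of equal length and interpolate $\hat F$ linearly between their endpoints. Evaluate the interpolant at the $Y_{(j)}$, sort the values if necessary, and call the result $\hat H$.

The proposed estimator is $\hat g=g_*^{\hat H}$, and $\hat\delta$ denotes the associated minimizer. It requires a one-dimensional search over isotonic regressions. It is monotone and safe in every sample in which $\hat F$ exists, however poor the pilot is.

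## 4. Bounds on the Improvement

We first define the unit in which gains are measured. Let $W=(X',Z,V)'$, $\lambda=\varphi/\{\Phi(1-\Phi)\}$ and $\vartheta=((b_1+\pi b_2)',\gamma b_2,b_2+b_3)'$. In the limit model $P(Y\le y\mid W)=\Phi(W'\vartheta(y))$, let $p$ be the density of $Y$. Suppressing the argument $y$, put
$$
J=E\big[WW'\lambda(W'\vartheta)\varphi(W'\vartheta)\big],\qquad 
q=E\big[\varphi(x'b_1+y_2b_2+Vb_3)\,(\gamma x',\;y_2-x'\pi-V,\;\gamma V)'\big],
$$
$$
s^2(y)=E\big[\{q'J^{-1}W\lambda(W'\vartheta)\}^2\mid Y=y\big],\qquad 
C_0=\int_{\mathcal U}\frac{s^4p^3}{f^2}\,dy,\qquad \kappa_n=C_0\varepsilon_n^4 .
$$

### 4.1. Arbitrary Estimators

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\tau_n\ge1/4$ be nonrandom with $\tau_n\varepsilon_n^2\to0$ and $\gamma_n^2/\tau_n\to0$, and put $\delta_n=1/(2\sqrt{\tau_n})$.*

*(a) Every $g\in\mathbb R^N$ with $\Gamma(g;F)\ge\tau_n\kappa_n$ satisfies*
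$$
\frac{L(g)}{\kappa_n}\ge\Big(\frac43+o_P(1)\Big)\tau_n^{3/2}-\tau_n, \tag{4.1}
$$
*where the $o_P(1)$ term does not depend on $g$.*

*(b) The vector $g=g^F_{\delta_n}$ satisfies*
$$
\frac{\Gamma(g;F)}{\kappa_n}=(1+o_P(1))\tau_n,\qquad \frac{L(g)}{\kappa_n}=\Big(\frac43+o_P(1)\Big)\tau_n^{3/2}-\tau_n .
$$
*If $\tau_n\varepsilon_n\to0$, the same holds for the estimator $g^{\hat H}_{\delta_n}$.*

For a strong instrument, the theorem covers all gains $\Gamma_n$ with $n^{-2}\ll\Gamma_n\ll n^{-1}$. Such a gain forces a worst-case loss of at least $(\frac43+o_P(1))\,C_0^{-1/2}\gamma^2n\,\Gamma_n^{3/2}$. For a moderately weak instrument, bounded $\tau_n$ are covered as well.

**Remark 2.** The loss in (4.1) already occurs at a target close to the truth. The proof uses only the isotonic regression of $F+(\hat F-F)/\delta_n$, whose uniform distance from $F$ is at most $2\sqrt{\tau_n}\max_j|\hat F_j-F_j|$. This target depends on the sample. Like the guarantee it quantifies, (4.1) concerns realized errors and is not a bound on expected risk.

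### 4.2. Safe Corrections

The function $\frac43\tau^{3/2}-\tau$ changes sign at $\tau=9/16$, which leads to the next result.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) For strong and moderately weak instruments, $\Gamma^*=O_P(\varepsilon_n^4)$ and $\Gamma(\hat g;F)\ge(1-O_P(\varepsilon_n^{1/2}))\,\Gamma^*$.*

*(b) For a moderately weak instrument,*
$$
\Gamma^*/\kappa_n\to_P 9/16,\qquad \hat\delta\to_P2/3 .
$$
*The gains of isotonic regression and of sorting, divided by $\Gamma^*$, tend in probability to $4/9$ and $8/9$.*

In the strong-instrument setting of Wied (2022), the squared error of $\hat F$ is $O_P(n^{-1})$. By part (a), no safe correction removes more than $O_P(n^{-2})$ of it.

## 5. An Example

Take the simulation design of Wied (2022), with the coefficient of the instrument replaced by $\gamma_n$:
$$
Y=\max(2,\,1+X_1+Y_2+U),\qquad Y_2=1+X_1+\gamma_nZ+V .
$$
Here $X_1,Z,U,V$ are jointly normal with mean zero and unit variance, and the only nonzero correlation is $0.7$ between $U$ and $V$. Then (2.1) holds for $y>2$ with $X=(1,X_1)'$ and $b(y)=(y-1,-1,-1,-0.7)'/\sqrt{0.51}$.

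For $\gamma=0$, the $Z$-coordinate of $q(y)$ is a positive multiple of a nonconstant affine function of $y$. Hence $C_0>0$, and Assumption 1 holds on every nondegenerate compact interval in $(2,\infty)$. For $\gamma_n\to0$ and $n\gamma_n^2\to\infty$, Theorems 2 and 3 give the probability limits in Table 1.

| Estimator | Gain $/\kappa_n$ | Worst-case loss $/\kappa_n$ |
|---|---|---|
| Isotonic regression ($\delta=1$) | $1/4$ | $-1/12$ |
| Sorting | $1/2$ | $0$ |
| Minimum slope, $\delta=1/\sqrt2$ | $1/2$ | $\sqrt2/3-1/2\approx-0.029$ |
| Best safe correction $\hat g$ | $9/16$ | $0$ |
| Minimum slope, $\delta=1/2$ | $1$ | $1/3$ |

*Table 1: Limits of gains and worst-case losses. A negative loss is a guaranteed gain.*

Isotonic regression is the most cautious point of the frontier, as it has the largest guaranteed gain. Sorting gains nothing at constant targets, so its worst-case loss is zero. It lies strictly inside the frontier: every $\delta\in(2/3,1/\sqrt2)$ is better in the limit on both criteria.

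## 6. Conclusion and Outlook

Under squared error, the trade-off between improving IV distribution regression and protecting against harm is traced out by one family of isotonic regressions. Its best safe member can be selected from the data. For strong instruments we have bounded the order of the best safe gain and shown how to attain it, but we have not computed its constant. Other open cases are overidentified models, intervals that contain mass points, and other loss functions.

## A. Appendix

**Assumption 1.**

1. The law of $W$ does not depend on $n$ and has finite moments of all orders. The matrix $E[WW']$ is nonsingular, $X$ contains a constant, and $V$ is centered normal and independent of $(X,Z)$.
2. For every $n$, (2.1) holds on an open interval containing $\mathcal U$. The parameters $\pi$ and $b$ do not depend on $n$, and $b$ is twice continuously differentiable.
3. $\gamma_n\to\gamma\in\mathbb R$ and $n\gamma_n^2\to\infty$.
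4. $f>0$ and $p>0$ on $\mathcal U$, and $C_0>0$.

We write $m=f/p$. A dot denotes a derivative in $y$, $C$ is a generic constant, and "w.h.p." means with probability tending to one.

### A.1. Proof of Theorem 1

(a) The identity holds because $\Gamma(g;\cdot)$ is affine. The minimum is at most $\Gamma(g;g^H_\delta)=d_H(\delta)-\|g-g^H_\delta\|^2$. For $g=g_\delta^H$, the projection inequality gives $\Gamma(g;G)\ge d_H(\delta)$ for all $G\in\mathcal S_\delta(H)$.

(b) If $\hat F\in\mathcal S$, take $G=\hat F$ in the definition of safety. Otherwise $d_H$ is continuous and at least $d_H(1)>0$ on $[0,1]$, so a minimizer exists. Call the minimum $\bar\Gamma$. By (a), no safe vector gains more than $\bar\Gamma$ at $H$.

Let $g=g_*^H$, $G\in\mathcal S$ and $t\in(0,1)$. The vector $(1-t)g+tG$ lies in $\mathcal S_\delta(H)$ with $1-\delta=(1-t)(1-\delta_*)$. Hence
$$
\|\hat F-g+t(g-G)\|^2\ge(1-\delta)\bar\Gamma=(1-t)\|\hat F-g\|^2 .
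$$
Differentiating at $t=0$ gives $\Gamma(g;G)=\|\hat F-g\|^2+2\langle\hat F-g,g-G\rangle\ge0$, so $g$ is safe. For $G=H$ we may instead take $1-\delta=1-\delta_*+t\delta_*$. This gives $2\langle\hat F-g,g-H\rangle\ge\delta_*\bar\Gamma$, and therefore $\Gamma(g;H)\ge\bar\Gamma$.

(c) For safe $g$, all terms in (2.2) are nonnegative. Thus $(1-\omega)\Gamma(g;F)\le\Gamma(g;H)\le(1+\omega)\Gamma(g;F)$. Now use that $g_*^H$ maximizes $\Gamma(\cdot\,;H)$ among safe vectors. $\square$

### A.2. Two Path Functionals

Let $z$ be a right-continuous, locally bounded path with $z(0)=0$, and let $I(t)=\int_0^tz$. The isotonic regression $\Pi z$ is the right derivative of the greatest convex minorant of $I$. Define
$$
r(z)=-\Pi z(0)=-\inf_{t>0}\sup_{t'\le0}\frac{I(t)-I(t')}{t-t'},\qquad 
T(z)=\inf_a\Big\{\int_{t<0}(z-a)_++\int_{t\ge0}(a-z)_+\Big\},
$$
where $t$ and $t'$ range over the domain of $z$. On a fixed bounded domain, both functionals are Lipschitz in the supremum norm.

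Fix $c>0$. For $B\ge1$, call $z$ *$B$-tame* if $\operatorname{sgn}(t)z(t)\ge c|t|-B$ for all $t$. Then
$$
|r(z)|\le B,\quad T(z)\le B^2/c,\quad\text{and neither changes if $z$ is restricted to }[-K,K],\ K\ge6B/c. \tag{A.1}
$$
The first bound follows from the inf-sup formula, and the second by taking $a=0$. Next, $\Pi z(0)$ is the infimum of the levels $a$ for which $I(t)-at$ has a positive minimizer. For $|a|\le2B$ we have $I(t)-at\ge ct^2/2-3B|t|$, so all minimizers satisfy $|t|\le6B/c$. In $T$ we may take $|a|\le B$, and then only $|t|\le2B/c$ contributes. This proves (A.1).

**Lemma 1.** *Let $\mathbb B$ be a two-sided standard Brownian motion and $z(t)=\mu t+\sigma\mathbb B(t)$, with $\mu>0$ and $\sigma\ge0$. Then*
$$
E\,r(z)^2=\frac{\sigma^4}{12\mu^2},\qquad E\,T(z)=\frac{\sigma^4}{4\mu^3}.
$$

*Proof.* For $c<\mu$ the path is $B$-tame with a random $B$ that has exponential tails. So all expectations below are finite. The case $\sigma=0$ is trivial, and by scaling it suffices to treat $\mu=\sigma=1$.

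Let $z_\mu(t)=\mu t+\mathbb B(t)$, with integral $I_\mu$. Put $r_\mu=z_\mu-\Pi z_\mu$, and let $R_\mu\ge0$ be $I_\mu$ minus its greatest convex minorant. These processes depend only on the increments of $\mathbb B$ and are jointly stationary. By scaling,
$$
Er_\mu(0)^2=\mu^{-2}Er_1(0)^2,\qquad ER_\mu(0)=\mu^{-3}ER_1(0). \tag{A.2}
$$
A *block* is a maximal open interval on which $\Pi z_1$ is constant. On a block, $R_1'=r_1$, and $R_1$ vanishes at its endpoints.

*Block lengths.* We use the following theorem of Bertoin (1998). Let $A(a)$ be the largest minimizer of $t\mapsto\int_0^t(v+\mathbb B(v)1\{v\ge0\}-a)\,dv$. Then $(A(a)-A(0))_{a\ge0}$ has the law of the first passage process of $t+\mathbb B(t)$. That is, it is a driftless subordinator with Lévy density $\nu(l)=(2\pi)^{-1/2}l^{-3/2}e^{-l/2}$.

For all large $a$, the minimizers are positive with or without the indicator. The jump intervals of $A$ are therefore eventually the blocks. Let $l(t)$ be the length of the block containing $t$, with $l(t)=0$ if there is none. For bounded measurable $h$, the strong law for subordinators gives
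$$
\frac1K\int_0^Kh(l(t))\,dt\to\int_0^\infty h(l)\,l\,\nu(l)\,dl\quad\text{a.s.}
$$
By stationarity, $l(0)$ has the density $l\nu(l)$, which is the $\chi_1^2$ density. So the origin lies a.s. in a block $(t_-,t_+)$, and $E\,l(0)^2=3$.

For any integrable process $\chi$ that is jointly stationary with the blocks, Fubini's theorem and a shift by $t$ give
$$
E\Big[\frac1{l(0)}\int_{t_-}^{t_+}\chi(t)\,dt\Big]=E\chi(0). \tag{A.3}
$$
Taking for $\chi(t)$ the product of the distances from $t$ to the ends of its block yields $E|t_-t_+|=E\,l(0)^2/6=1/2$.

*The residual.* The convex minorant of $I_\mu$ lies below the chord over $(t_-,t_+)$. Hence
$$
R_\mu(0)\ge R_1(0)-(\mu-1)|t_-t_+|/2\qquad\text{for all }\mu>0,
$$
with equality at $\mu=1$. Take expectations and compare derivatives at $\mu=1$, using (A.2). This gives $3ER_1(0)=1/4$.

Next, $r_\mu-r_1=(\mu-1)t-\Pi z_\mu+\Pi z_1$. Integration by parts over a block gives
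$$
\int r_1(r_\mu-r_1)\,dt=-(\mu-1)\int R_1\,dt+\int R_1\,d\Pi z_\mu\ge-(\mu-1)\int R_1\,dt .
$$
With (A.3) and $r_\mu^2\ge r_1^2+2r_1(r_\mu-r_1)$, we obtain $Er_\mu(0)^2\ge Er_1(0)^2-2(\mu-1)ER_1(0)$. Comparing derivatives at $\mu=1$ again shows that $Er_1(0)^2=ER_1(0)=1/12$.

*The functional $T$.* Let $z^\uparrow$ be the increasing rearrangement of $z=z_1$ on $[0,K]$. Since $\int_0^tz^\uparrow=\sup_a\{ta-\int_0^K(a-z)_+\}$, we have
$$
\int_0^t(z-z^\uparrow)=\inf_a\Big\{\int_0^t(z-a)_++\int_t^K(a-z)_+\Big\}. \tag{A.4}
$$
The integral of the left side over $t\in[0,K]$ equals
$$
\int_0^Kt\,(z^\uparrow-z)\,dt=\iint_{0<t'<t<K}(z(t')-z(t))_+\,dt'\,dt .
$$
To see this, subtract $\iint_{t'<t}(z(t)-z(t'))=\int(2t-K)z$ from $\iint_{t'<t}|z(t)-z(t')|=\int(2t-K)z^\uparrow$.

Take expectations, divide by $K$ and let $K\to\infty$. By (A.1) and dominated convergence, $ET(z)=\int_0^\infty E(-z(t))_+\,dt$. The expected occupation density of $(z(t))_{t\ge0}$ at $-a<0$ is $e^{-2a}$. Hence $ET(z)=\int_0^\infty ae^{-2a}da=1/4$. $\square$

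### A.3. Local Behavior of the Three-Step Estimator

**Lemma 2.** *Suppose that Assumption 1 holds. Then $\sup_{\mathcal U}|\hat F-F|=O_P(\varepsilon_n)$. Moreover:*

*(a) If $\delta=\delta_n\in(0,2]$ is nonrandom with $\gamma_n\delta\to0$ and $\varepsilon_n/\delta\to0$, then $\delta^2d_F(\delta)/\kappa_n\to_P1/12$.*

*(b) If $\gamma=0$, the sorted vector $\hat F^\uparrow$ satisfies $\Gamma(\hat F^\uparrow;F)/\kappa_n\to_P1/2$.*

*Proof.* For (b), set $\delta=1$. All $O_P$ and $o_P$ terms are uniform in $y\in\mathcal U$ and in the indices $j,k$.

*Step 1: Reparametrization.* Let $D_n=\operatorname{diag}(I,\gamma_n,1)$ and $\eta=\mathsf Ab:=((b_1+\pi b_2)',b_2,b_2+b_3)'$. The index in (2.1) is $W'\vartheta_n$ with $\vartheta_n=D_n\eta$. With first-stage estimates $\hat\pi,\hat\gamma$, we have $X'b_1+Y_2b_2+\hat Vb_3=W'D_n\hat{\mathsf A}b$ for all $b$, where
$$
\hat{\mathsf A}b=\mathsf Ab-b_3\big((\hat\pi-\pi)',\ \hat\gamma/\gamma_n-1,\ 0\big)',\qquad \hat{\mathsf A}-\mathsf A=O_P(\varepsilon_n).
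$$
Let $\hat\vartheta(y)$ be the infeasible probit estimator with regressors $W$, and put $\hat\eta=D_n^{-1}\hat\vartheta$. By invariance of maximum likelihood, $\hat F=\hat\Psi(\hat\eta)$ w.h.p., and $F=\Psi(\eta)$, where
$$
\hat\Psi(\eta)=\frac1n\sum_i\Phi\big((x',y_2,\hat V_i)\hat{\mathsf A}^{-1}\eta\big),\qquad \Psi(\eta)=E\,\Phi\big((x',y_2,V)\mathsf A^{-1}\eta\big).
$$

The probit score is
$$
S_y(\theta)=\frac1n\sum_iW_i\lambda(W_i'\theta)\big(1\{Y_i\le y\}-\Phi(W_i'\theta)\big).
$$
The functions $\lambda$ and $\lambda\Phi$ have bounded first and second derivatives. For $\theta$ in a compact set, the summands and their $\theta$-derivatives therefore form classes with polynomial uniform covering numbers and envelope $C(1+|W|^3)$. Empirical means over such classes differ from their expectations by $O_P(n^{-1/2})$ uniformly (van der Vaart and Wellner, 1996, Theorem 2.14.1).

The expected negative Hessian is Lipschitz in $\theta$. At $\vartheta_n(y)$ it equals $J_n(y)$, the matrix $J$ evaluated at $\vartheta_n(y)$, which is uniformly positive definite. By concavity of the log-likelihood, $\hat\vartheta$ exists w.h.p. and $\hat\vartheta-\vartheta_n=O_P(n^{-1/2})$. Hence $\alpha:=\hat\eta-\eta=O_P(\varepsilon_n)$.

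The same maximal inequality and $n^{-1}\sum_i(\hat V_i-V_i)^2=O_P(n^{-1})$ show that $\hat\Psi-\Psi$ and its gradient are $O_P(\varepsilon_n)$ on compact sets. This proves the first claim. Adding and subtracting $\hat\Psi(\eta_k+\alpha_j)$ also gives
$$
(\hat F-F)_k-(\hat F-F)_j=\big(\nabla\Psi(\eta_k)+O_P(\varepsilon_n)\big)'(\alpha_k-\alpha_j)+O_P(\varepsilon_n)|F_k-F_j|, \tag{A.5}
$$
because $\hat\Psi(\cdot+\alpha_j)-\Psi$ has gradient $O_P(\varepsilon_n)$ and $|\eta_k-\eta_j|\le C|F_k-F_j|$.

*Step 2: Passing one observation.* On $\mathcal U$, the density of $Y$ is $p_n=E[\varphi(W'\vartheta_n)W'\dot\vartheta_n]$. These densities are uniformly Lipschitz and converge uniformly to $p$. By the exponential representation of uniform spacings, an enlarged probability space carries variables $e_1,\dots,e_{N+1}$ that are i.i.d. standard exponential given $N$, determine the $Y_{(j)}$, and satisfy
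$$
n\int_{Y_{(j-1)}}^{Y_{(j)}}p_n\,dy=e_j\big(1+O_P(n^{-1/2})\big). \tag{A.6}
$$
In particular, all spacings are $O_P(\log n/n)$. Also $Y_{(j)}-\bar y_j=O_P(n^{-1/2})$, where $\bar y_j$ is the $j/(N+1)$-quantile of $Y$ given $Y\in\mathcal U$.

Let $\mathcal G$ be generated by $N$ and the $e_j$, and let $W_{[j]}$ be the value of $W$ that belongs to $Y_{(j)}$. Given $\mathcal G$, the $W_{[j]}$ are independent. Their densities relative to the law of $W$ are $\varphi(W'\vartheta_n)W'\dot\vartheta_n/p_n$, evaluated at $Y_{(j)}$. Their conditional moments of each order are thus uniformly bounded.

Exactly one indicator changes between $Y_{(j-1)}$ and $Y_{(j)}$. Therefore
$$
S_{Y_{(j)}}(\hat\vartheta_{j-1})=n^{-1}W_{[j]}\lambda(W_{[j]}'\hat\vartheta_{j-1}),\qquad S_{Y_{(j)}}(\hat\vartheta_j)=0 .
$$
Between $\hat\vartheta_{j-1}$ and $\hat\vartheta_j$, the negative Hessian is $J_n(Y_{(j)})+O_P(n^{-1/2})$. It follows that
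$$
n(\hat\eta_j-\hat\eta_{j-1})=\zeta_j+O_P(\varepsilon_n)(1+|W_{[j]}|^2),\qquad 
\zeta_j=D_n^{-1}J_n(Y_{(j)})^{-1}W_{[j]}\lambda\big(W_{[j]}'\vartheta_n(Y_{(j)})\big).
$$
The conditional density above gives $E[\zeta_j\mid\mathcal G]=\beta_n(Y_{(j)})$, where $\beta_n=\dot\eta/p_n$ is uniformly Lipschitz. By (A.6), $n(\eta_j-\eta_{j-1})=e_j\{\beta_n(\bar y_j)+O_P(n^{-1/2})\}$. Hence
$$
n(\alpha_j-\alpha_{j-1})=\{\zeta_j-\beta_n(Y_{(j)})\}+\beta_n(\bar y_j)(1-e_j)+O_P(\varepsilon_n)(1+e_j+|W_{[j]}|^2). \tag{A.7}
$$

*Step 3: Localization.* Put $\ell=(\gamma_n\delta)^{-2}$, so that $\ell\to\infty$ and $\ell/n=(\varepsilon_n/\delta)^2\to0$. Let $M^1,\dots,M^4$ be the partial sums of
$$
\frac{\zeta_j-\beta_n(Y_{(j)})}{\delta},\qquad \frac{\beta_n(\bar y_j)(1-e_j)}{\delta},\qquad \sqrt\ell\,(e_j-1),\qquad \sqrt\ell\,\big(|W_{[j]}|^2-E[|W_{[j]}|^2\mid\mathcal G]\big).
$$
The steps of $M^1,M^4$ are independent and centered given $\mathcal G$. Those of $M^2,M^3$ are so given $N$. All steps have conditional $L^{24}$ norm at most $C\sqrt\ell$. Define
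$$
\rho(d)=\ell^{1/4}(\ell+|d|)^{3/4},\qquad Q_j=\sum_{a=1}^4\max_k\frac{|M^a_k-M^a_j|}{\rho(k-j)} .
$$
By the inequalities of Doob and Rosenthal, $\max_{|k-j|\le2^i\ell}|M_k^a-M_j^a|$ has conditional $L^{24}$ norm at most $C2^{i/2}\ell$. Summing over dyadic ranges gives $E[Q_j^{24}\mid N]\le C$.

Let $u=\hat F-(1-\delta)F$ and $v=nu/\delta=nF+n(\hat F-F)/\delta$. Put $h_n=(\varepsilon_n/\delta)^{1/2}$. For $|k-j|\le nh_n$ we have $Y_{(k)}-Y_{(j)}=o_P(1)$, and (A.6) gives
$$
n(F_k-F_j)=(m_j+o_P(1))\{k-j+\ell^{-1/2}(M^3_k-M_j^3)\}.
$$
Combining this with (A.5), (A.7) and $\varepsilon_n/\delta\to0$, we obtain for these pairs
$$
v_k-v_j=m_j(k-j)+\sum_{a=1}^2\nabla\Psi(\eta_j)'(M^a_k-M^a_j)+o_P(1)\{|k-j|+Q_j\rho(k-j)\}. \tag{A.8}
$$
For $|k-j|>nh_n$, we have $n|F_k-F_j|\ge(\min m-o_P(1))|k-j|$, since $nh_n/\sqrt n\to\infty$. For these distant pairs, $n(\hat F-F)/\delta=O_P(nh_n^2)$ is negligible relative to $|k-j|$.

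Define the step paths $z_j(t)=(v_{j+\lfloor\ell t\rfloor}-v_j)/\ell$. For every $\epsilon>0$, Young's inequality gives $Q_j\rho(d)\le\epsilon(\ell+|d|)+C_\epsilon\ell Q_j^4$. So w.h.p. all $z_j$ are $B_j$-tame with $c=\frac12\min m$, where
$$
B_j=C(1+Q_j^4),\qquad \frac1n\sum_jB_j^6=O_P(1). \tag{A.9}
$$

*Step 4: A law of large numbers.* We consider two cases. In the first, $\mathcal T=r^2$, $w_j=1$ and $w=p$. In the second, which is needed only for $\gamma=0$, $\mathcal T=T$, $w_1=0$, $w_j=n\Delta_jF$ for $j\ge2$, and $w=f$. In both cases the $w_j$ are $\mathcal G$-measurable and $n^{-1}\sum_jw_j^2=O_P(1)$. Also $n^{-1}\sum_jw_jh(Y_{(j)})\to_P\int_{\mathcal U}hw$ for continuous $h$. We claim that
$$
\frac1n\sum_{j=1}^Nw_j\mathcal T(z_j)\to_P\int_{\mathcal U}E\,\mathcal T\big(t\mapsto m(y)t+s(y)\mathbb B(t)\big)\,w(y)\,dy. \tag{A.10}
$$

For large $K$, let $\mathcal T_K(z)=\min\{\mathcal T(z|_{[-K,K]}),K^3\}$, which is bounded and Lipschitz. By (A.1) and (A.9), replacing $\mathcal T$ by $\mathcal T_K$ changes the left side by at most $C(nK)^{-1}\sum_jw_jB_j^3=O_P(1)/K$. The change of the right side also vanishes as $K\to\infty$. So it suffices to prove (A.10) for $\mathcal T_K$ with fixed $K$.

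Indices within $K\ell+1$ of either end contribute $o_P(1)$. For the others, (A.8) applies on $[-K,K]$, because $\ell=nh_n^4$. Up to a uniform error $o_P(1)(1+Q_j)$, which is negligible on average,
$$
z_j(t)=m_jt+\xi^1_j(t)+\xi_j^2(t),\qquad \xi_j^a(t)=\nabla\Psi(\eta_j)'(M^a_{j+\lfloor\ell t\rfloor}-M_j^a)/\ell .
$$

We have $\gamma_nD_n^{-1}\nabla\Psi(\eta)\to q$ and $\nabla\Psi(\eta)'\beta_n\to m$ uniformly. Given $\mathcal G$, the steps of $\xi_j^1$ are therefore independent and centered, with variances $\ell^{-1}\{s_j^2-\gamma^2m_j^2+o_P(1)\}$ and fourth moments $O(\ell^{-2})$. By the invariance principle for triangular arrays, the bounded Lipschitz distance between the conditional law of $\xi^1_j$ and that of $(s_j^2-\gamma^2m_j^2)^{1/2}\mathbb B$ is $o_P(1)$. This holds uniformly in $j$, since the moment conditions do.

Summands whose indices differ by more than $2K\ell+2$ are conditionally independent. The conditional variance of the weighted average is thus $O(\ell n^{-2}\sum_jw_j^2)=o_P(1)$. As $\xi_j^2$ is $\mathcal G$-measurable, we may replace $\xi^1_j$ by its Brownian limit and integrate this limit out.

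If $\gamma=0$, then $n^{-1}\sum_j\sup_{|t|\le K}|\xi_j^2(t)|^2=O_P(\gamma_n^2)=o_P(1)$, and (A.10) follows.

If $\gamma\ne0$, then $w_j=1$. By continuity we may replace $Y_{(j)}$ by $\bar y_j$ in $m_j$, $s_j$ and $\eta_j$. The resulting $\xi_j^2$ has independent centered steps given $N$, with variances $\ell^{-1}\{\gamma^2m(\bar y_j)^2+o_P(1)\}$. We repeat the preceding argument conditionally on $N$. The two Brownian variances add up to $s^2$, and (A.10) follows.

*Step 5: Conclusion.* Since $u=\delta F+O_P(\varepsilon_n)$ and $F$ is bounded away from 0 and 1, all entries of $u$ lie in $[0,\delta]$ w.h.p. The projection of $u$ on $\delta\mathcal S$ is then its isotonic regression. The $j$-th residual equals $(\delta\ell/n)\,r(z_j)=(\varepsilon_n^2/\delta)\,r(z_j)$. By (A.10) and Lemma 1,
$$
\frac{\delta^2d_F(\delta)}{\varepsilon_n^4}=\frac1n\sum_jr(z_j)^2\to_P\int_{\mathcal U}\frac{s^4}{12m^2}\,p\,dy=\frac{C_0}{12}.
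$$

For (b), sorting preserves the norm and the sum of a vector. Summation by parts and (A.4), applied to step functions, give
$$
\Gamma(\hat F^\uparrow;F)=\frac2n\sum_{j=2}^N\Delta_jF\sum_{i<j}(\hat F_i-\hat F_i^\uparrow)=2\varepsilon_n^4\,\frac1n\sum_jw_jT(z_j).
$$
The last average tends in probability to $\int_{\mathcal U}s^4f/(4m^3)\,dy=C_0/4$. $\square$

### A.4. Proof of Theorem 2

Write $\delta=\delta_n$ and $\tau=\tau_n$. Lemma 2(a) applies to $t\delta$ for each fixed $t\in(0,2]$, so
$$
\delta^2d_F(t\delta)/\kappa_n\to_P1/(12t^2). \tag{A.11}
$$
As $d_F$ is nonincreasing, the convergence is locally uniform in $t$.

(a) By (3.1) and $\delta\le1$,
$$
\frac{L(g)}{\kappa_n}\ge\frac{(1-\delta)\tau}{\delta}-\frac{1+o_P(1)}{12\delta^3}=2\tau^{3/2}-\tau-\Big(\frac23+o_P(1)\Big)\tau^{3/2}.
$$
Inequality (3.1) used only the target $\{g^F_\delta-(1-\delta)F\}/\delta$. By Step 5 above, this is w.h.p. the isotonic regression of $F+(\hat F-F)/\delta$. Remark 2 follows because isotonic regression is a contraction in the maximum norm.

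(b) We first bound the error of the pilot. The product $\mathsf F\varepsilon_n^2$ tends in probability to a positive constant, so the interpolation intervals have length of exact order $\varepsilon_n^{1/2}$. Since $\hat F-F=O_P(\varepsilon_n)$ and $f$ is Lipschitz, the interpolant has slope $f+O_P(\varepsilon_n^{1/2})$ and differs from $F$ by $O_P(\varepsilon_n)$. The functions $f$, $F$ and $1-F$ are bounded away from zero on $\mathcal U$. Hence no sorting is needed w.h.p., and
$$
\hat\omega:=\max_{1\le j\le N+1}|\Delta_j\hat H/\Delta_jF-1|=O_P(\varepsilon_n^{1/2}). \tag{A.12}
$$

Let $(H,\omega)=(F,0)$ or, if $\tau\varepsilon_n\to0$, $(H,\omega)=(\hat H,\hat\omega)$. In both cases $\omega=o_P(\delta)$. Comparing increments shows that w.h.p.
$$
\mathcal S_{\delta-\omega}(F)\subset\mathcal S_\delta(H)\subset\mathcal S_{\delta+\omega}(F). \tag{A.13}
$$
For $g=g_\delta^H$, consider the affine function
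$$
\phi(t)=\frac{\delta^2}{\kappa_n}\Big[\Gamma(g;F)-t\delta\{\Gamma(g;F)+L(g)\}\Big]=\frac{\delta^2}{\kappa_n}\min_{G\in\mathcal S_{t\delta}(F)}\Gamma(g;G),\qquad t\ge0 .
$$
By (3.1) and (A.11), $\phi(t)\le1/(12t^2)+o_P(1)$ for each $t\in(0,2]$. By (A.13) and the equality case of (3.1),
$$
\phi(1-\omega/\delta)\ge\frac{\delta^2d_H(\delta)}{\kappa_n}\ge\frac{\delta^2d_F(\delta+\omega)}{\kappa_n}=\frac1{12}+o_P(1).
$$
Compare this value with the upper bounds at $t=1$ and $t=1\pm h$, and then let $h\downarrow0$. It follows that $\phi$ converges in probability to the tangent of $1/(12t^2)$ at $t=1$, which is $\frac14-\frac t6$. Reading off intercept and slope gives
$$
\frac{\Gamma(g;F)}{\kappa_n}=\frac{1+o_P(1)}{4\delta^2},\qquad \frac{\Gamma(g;F)+L(g)}{\kappa_n}=\frac{1+o_P(1)}{6\delta^3}.
$$
The claim follows from $\delta=1/(2\sqrt\tau)$ and $\tau\le2\tau^{3/2}$. $\square$

### A.5. Proof of Theorem 3

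(a) Let $\delta_n\to0$ with $\varepsilon_n/\delta_n\to0$. By (3.1) and Lemma 2(a), $\Gamma^*\le d_F(\delta_n)/(1-\delta_n)\le\kappa_n/\delta_n^2$ w.h.p. Since $\delta_n$ may tend to zero arbitrarily slowly, $\Gamma^*=O_P(\varepsilon_n^4)$. The second claim follows from Theorem 1(c) and (A.12).

(b) Now Lemma 2(a) applies to every fixed $\delta\in(0,2]$. In particular $d_F(1)>0$, and so $\hat F\notin\mathcal S$, w.h.p. Let $H$ be $F$ or $\hat H$. By (A.13) and monotonicity, $d_H(\delta)/\kappa_n\to_P1/(12\delta^2)$ uniformly on $[\delta_0,1]$ for each $\delta_0>0$. Moreover, $d_H(\delta)\ge d_H(\delta_0)$ for $\delta<\delta_0$.

Hence the minimum and the minimizers of $d_H(\delta)/\{\kappa_n(1-\delta)\}$ converge in probability to those of
$$
\frac1{12\,\delta^2(1-\delta)} .
$$
This function has its unique minimum $9/16$ at $\delta=2/3$. Theorem 1(b) now gives the first two claims. Isotonic regression gains $(\frac14+o_P(1))\kappa_n$ by Theorem 2(b) with $\tau_n=1/4$, and sorting gains $(\frac12+o_P(1))\kappa_n$ by Lemma 2(b). Dividing by $\Gamma^*$ completes the proof. $\square$
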